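\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Fi}{\mathcal{J}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\hth}{\hat\theta_n}

\begin{document}

\title{The Minimum $S$-Divergence Estimator under the Normal Model:\\
Exact Bahadur Efficiency of the Basu--Lindsay Approach and its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ghosh and Basu (2014) obtained a normal limit law, free of the tuning parameter $\lambda$,
for the minimum $S$-divergence estimator in which one kernel smooths both data and model.
We study how far into the tails this law extends for the $N(\theta,1)$ model and a Gaussian
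kernel of fixed bandwidth $h$. For $\alpha=0$ and $-1<\lambda<0$ there is a critical radius
$0<t_c<\infty$. Below it, the probability of an error larger than $t$ is asymptotic to an
explicit constant times that of the sample mean, so these robust estimators attain Bahadur's
bound exactly. Above it, the probability is exponentially larger. For $-1/2\le\lambda<0$ the
radius is of order $h/\sqrt{|\lambda|}$, and we find the sharp constant as $\lambda\uparrow0$.
If $h\to0$ and $nh\to\infty$, the bound is attained at no $t>0$. Every estimator that attains
the bound at some $t>0$ has maximum bias at least
$(1+o(1))\epsilon\sqrt{2\log(1/\epsilon)}$ under $\epsilon$-contamination, and the
Basu--Lindsay estimators show that the constant is best possible. Finally, when
$\lambda(1-\alpha)>\alpha$ the tail probabilities decay only polynomially in $n$, and beyond
an explicit threshold the mean squared error is of larger order than $1/n$.
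\end{abstract}

\section{Introduction}

Much of the appeal of density based minimum divergence estimation comes from the fact that a
robust estimator can have the limit law of the maximum likelihood estimator. Beran (1977)
showed this for the Hellinger distance and Lindsay (1994) for general disparities in discrete
models. In continuous models Beran's method needs a kernel estimate whose bandwidth tends to
zero. Basu and Lindsay (1994) applied the kernel to the model as well, which allows the
bandwidth to stay fixed. Ghosh and Basu (2014) carried this approach over to the
$S$-divergences, a family indexed by $(\alpha,\lambda)$, and called the result the minimum
$S^*$-divergence estimator (MSDE$^*$). Their limit law at the model does not involve $\lambda$.
For a normal mean, a Gaussian kernel and $\alpha=0$, it does not involve the bandwidth either,
and it is the law of the sample mean. Later work has studied breakdown points (Roy et al., 2023)
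and the best asymptotic variance compatible with a given breakdown point (Roy et al., 2026).

The limit law describes errors of size $n^{-1/2}$. A more demanding criterion concerns errors
of a fixed size $t$. Under the $N(\theta,1)$ model, no consistent estimator can make the
probability of such an error smaller than $\exp\{-nt^2/2+o(n)\}$; this is Bahadur's bound
(Bahadur, 1971). Kester and Kallenberg (1986) showed that the maximum likelihood estimator
attains the bound in exponential families with a convex parameter space, and found the rates of
$M$-estimators of location. For minimum divergence methods, the closest work is that of
Vidyashankar and Collamore (2021) on large deviations of the minimum Hellinger distance
estimator. Collamore and Vidyashankar (2025) have announced results on Bahadur efficiency for
general divergences, with the rate expressed as an infimum of Kullback--Leibler divergences.
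We need a formula of this type (Lemma~\ref{L:rate}) and claim no novelty for it. Our concern
is the value of the infimum. We know of no earlier case in which a robust minimum divergence
estimator was shown to attain Bahadur's bound at a fixed $t>0$ in a continuous model.

In this article we show that the Basu--Lindsay approach achieves this for the normal model and
the Gaussian kernel, and we determine the limits of the phenomenon. For $\alpha=0$ and
$-1<\lambda<0$, the tail probabilities of the MSDE$^*$ of the mean agree with those of the sample
mean up to a constant factor, for all $t$ below a critical radius. It is essential that the
bandwidth stays fixed. Thus a fixed bandwidth, introduced for convenience, yields an optimality
property that Beran's estimator lacks. The property has a price in bias which no estimator can
avoid, and the MSDE$^*$ exceeds this price asymptotically by a factor of at most $\sqrt{1+h^2}$.
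For $\lambda(1-\alpha)>\alpha$, in contrast, the normal limit conceals polynomial tails and may
even misstate the order of the mean squared error.

Section~\ref{S:setup} defines the estimator and the critical radius. Section~\ref{S:tails}
gives the exact tail asymptotics, together with a logarithmic version for unknown variance.
The radius is estimated in Section~\ref{S:radius}. Section~\ref{S:bias} contains the lower
bound for the bias and its consequence for vanishing bandwidths. Section~\ref{S:poly} treats
the polynomial tails, and Section~\ref{S:end} comments on the tuning parameters.

\section{The Minimum $S^*$-Divergence Estimator and its Critical Radius}\label{S:setup}

Let $\gamma_\theta=N(\theta,1)$ and $\gamma=\gamma_0$. Write $\phi_b$ for the $N(0,b^2)$
density, $\phi=\phi_1$, and $\bar\Phi(x)=\gamma(x,\infty)$. A known variance $\sigma^2$ is
covered by measuring $h$ and $t$ in units of $\sigma$. Put
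\[
s=\sqrt{1+h^2},\qquad \rho=1/s,\qquad A=1+\lambda(1-\alpha),\qquad B=\alpha-\lambda(1-\alpha),
\]
where $\alpha\ge0$. We assume throughout that $A>0$ and $B\ne0$. The smoothed model density is
$f_\theta^*=\phi_s(\cdot-\theta)$, and a distribution $G$ has the smoothed density
$g^*=G*\phi_h$. In the divergence
\[
S_{(\alpha,\lambda)}(g^*,f_\theta^*)=\frac1A\int (f_\theta^*)^{1+\alpha}
-\frac{1+\alpha}{AB}M_G(\theta)+\frac1B\int(g^*)^{1+\alpha},\qquad
M_G(\theta)=\int(g^*)^A(f_\theta^*)^B,
\]
only $M_G$ depends on $\theta$. Let $\T(G)$ be the set of maximizers of $M_G$ if $B>0$, and of
minimizers if $B<0$. The MSDE$^*$ $\hth$ is any measurable, translation equivariant choice from
$\T(G_n)$, where $G_n$ is the empirical distribution of $X_1,\dots,X_n$. By equivariance we take
the sample from $\gamma$ unless stated otherwise. Results for the upper tail apply to the lower
tail by reflection. We write $m(G)$ for the mean of $G$ and $\KL$ for the Kullback--Leibler
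divergence. Constants $C$ may change from line to line and may depend on $\alpha,\lambda,h$.

\begin{definition}
A sequence of estimators $T_n$ is \emph{exactly efficient at} $t>0$ if, for every $\theta$,
\[
\limsup_{n\to\infty} n^{-1}\log P_\theta(|T_n-\theta|>t)\le-t^2/2 .
\]
\end{definition}

We use Sanov's theorem (Dembo and Zeitouni, 1998, Section 6.2): in the weak topology, $G_n$
satisfies the large deviation principle with the good rate function $\KL(\cdot,\gamma)$.

\begin{lemma}\label{L:rate}
Let $A,B>0$. Then $\T(G)$ is nonempty and compact, and any open set containing it contains
$\T(G')$ for all $G'$ weakly close to $G$. Moreover, for $t\ge0$,
\[
-\lim_{n\to\infty}n^{-1}\log P(\hth>t)=I(t):=\inf\{\KL(G,\gamma):\max\T(G)\ge t\},
\]
and $I(t)>0$ for $t>0$.
\end{lemma}

\begin{proof}
The function $M_G$ is positive, continuous and vanishes at infinity. Weak convergence of $G$
gives uniform convergence of $g^*$, and hence of $M_G$. This proves the first assertion. So
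$\{\max\T\ge t\}$ is closed and $\{\min\T>t\}$ is open. By Sanov's theorem it suffices to show
that $\KL(\cdot,\gamma)$ has the same infimum on both sets.

Let $\KL(G,\gamma)<\infty$ and $\theta_+=\max\T(G)\ge t$. Let $a$ be a median of $G$ and
$dG'\propto(1+\eta1_{y>a})\,dG$ with $\eta>0$. The smoothed density of $G'$ is proportional to
$g^*(1+\eta w)$, where $w(x)=\int_{y>a}\phi_h(x-y)\,dG(y)/g^*(x)$ is strictly increasing.
Thus $M_{G'}(\theta)/M_G(\theta)$ is proportional to the mean of $(1+\eta w)^A$ in the
exponential family with densities proportional to $(g^*)^A(f^*_\theta)^B$, and so has a positive
derivative. It follows that $M_{G'}(\theta)<M_{G'}(\theta_+)$ for $\theta<\theta_+$ and that
$M_{G'}'(\theta_+)>0$. Hence $\min\T(G')>t$, while $\KL(G',\gamma)\to\KL(G,\gamma)$ as
$\eta\to0$. Finally, the infimum $I(t)$ is attained and $\T(\gamma)=\{0\}$, so $I(t)>0$ for $t>0$.
\end{proof}

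For $A,B>0$, call $(D,R)$ \emph{attainable} if $D=\KL(G,\gamma)<\infty$ and $R\in\T(G)$ for some
$G$ with $m(G)=0$. Then $(D,-R)$ is attainable too. Shifting $G$ by $u$ changes the two
quantities to $D+u^2/2$ and $R+u$. Therefore $I(t)=\inf\{D+(t-R)_+^2/2\}$ over attainable
pairs, that is,
\begin{equation}\label{E:gap}
\frac{t^2}2-I(t)=\sup_{(D,R)}\{\ell_t(|R|)-D\},\qquad
\ell_t(r)=\frac{t^2-(t-r)_+^2}{2}=\int_0^t\min(u,r)\,du .
\end{equation}
This is a nonnegative, nondecreasing and continuous function of $t$. We define the
\emph{critical radius} by
\[
t_c=\sup\{t\ge0: I(t)=t^2/2\}.
\]
The MSDE$^*$ is then exactly efficient at $t>0$ if and only if $t\le t_c$. Since
$\ell_t(r)>D$ at $t=D/r+r$,
\begin{equation}\label{E:test}
t_c\le D/r+r\qquad\text{whenever $(D,R)$ is attainable and }0<r\le|R| .
\end{equation}

\begin{remark}\label{R:alpha}
If $\alpha>0$ and $A,B>0$, then $t_c=0$. Indeed, the influence function $IF(y)$ found by Ghosh
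and Basu (2014) is proportional to $y\exp\{-\alpha y^2/(2+2(1+\alpha)h^2)\}$, which is not
linear. Choose a bounded $a$, orthogonal in $L^2(\gamma)$ to $1$ and $y$ but not to $IF$. By
Lemma~\ref{L:rate} and the implicit function theorem, $(1+\epsilon a)\gamma$ gives
$R=\epsilon\int a\,IF\,d\gamma+O(\epsilon^2)$ and $D=O(\epsilon^2)$. Now apply \eqref{E:test}.
\end{remark}

\section{Tail Probabilities of the Minimum $S^*$-Divergence Estimator}\label{S:tails}

In Sections~\ref{S:tails}--\ref{S:bias} we take $\alpha=0$ and $-1<\lambda<0$, so that
$B=|\lambda|$ and $A=1-B$. Define
\[
v_G(z)=\frac{g^*(sz)}{\phi_s(sz)}=\int k(z,y)\,dG(y),\qquad
k(z,y)=\frac{\phi_h(sz-y)}{\phi_s(sz)}=\sum_{j\ge0}\rho^je_j(z)e_j(y).
\]
The last equality is Mehler's formula, with $e_j$ the orthonormal Hermite polynomials. The
measure $v_G\gamma$ is the law of $\rho(Y+hZ)$ for independent $Y\sim G$ and $Z\sim\gamma$.
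We have
\begin{equation}\label{E:M}
M_G(s\vartheta)=\int v_G^A(z)\,e^{B\vartheta z-B\vartheta^2/2}\,d\gamma(z).
\end{equation}
If $0\in\T(G)$, then $\int zv_G^A\,d\gamma=0$. Provided that the mean exists, this gives
\begin{equation}\label{E:mean}
m(G)=s\int z\,\Psi(v_G)\,d\gamma,\qquad \Psi(v)=v-1-\frac{v^A-1}{A}.
\end{equation}
Note that $0\le\Psi(v)\le C(\sqrt v-1)^2$, and $\Psi(v)\sim B(v-1)^2/2$ as $v\to1$. So the mean
differs from the MSDE$^*$ by a second order quantity. The difficulty is the unbounded weight $z$,
which the smoothing allows us to control. Let
\[
\En(G)=\int v_G\log v_G\,d\gamma,\qquad \Fi(G)=\int\frac{(v_G')^2}{v_G}\,d\gamma,\qquad
d(G)=W_2(G*\phi_{h/2},\gamma*\phi_{h/2}),
\]
where $W_2$ is the quadratic Wasserstein distance. We shall use the inequality
$W_2^2(P,N(0,b^2))\le2b^2\KL(P,N(0,b^2))$ of Talagrand (1996). The main theorem rests on three lemmas.

\begin{lemma}\label{L:ent}
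Let $G$ have finite variance and put $K=\KL(G,\gamma)$. Then
\begin{enumerate}
\item[(a)] $\En(G)\le\rho^2K$ and $\En(G)+h^2\Fi(G)/2\le K$;
\item[(b)] $\int(1+z^2)(\sqrt{v_G}-1)^2d\gamma\le3\En(G)+\Fi(G)\le(3+2h^{-2})K$;
\item[(c)] $\En(G)+\Fi(G)\le Cd(G)^2$, and $|v_G-1|+|v_G'|\le C_Ld(G)$ on $[-L,L]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume $K<\infty$. The function $v_G$ is the image of $dG/d\gamma$ under the
Ornstein--Uhlenbeck semigroup at time $u=\log s$. Along this semigroup the derivative of the
entropy is minus the Fisher information, and over a time $u'$ each of them contracts by the
factor $e^{-2u'}$ at least (Bakry et al., 2014, Chapter 5). This gives the first inequality, and
also $K-\En\ge\Fi\int_0^ue^{2u'}du'=h^2\Fi/2$.

(b) Put $w=\sqrt{v_G}-1$. Integration by parts with respect to $\gamma$ gives
\[
\int z^2w^2=\int w^2+2\int zww'\le\int w^2+\tfrac12\int z^2w^2+2\int w'^2 .
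\]
Now use $\int w^2d\gamma\le\En$, $4\int w'^2d\gamma=\Fi$, and (a).

(c) Convexity of $\KL$, applied to an optimal coupling, gives
$\KL(G*\phi_{h/\sqrt2},\gamma*\phi_{h/\sqrt2})\le2d(G)^2/h^2$. Rescale the second argument to
$\gamma$ and apply (a) to the remaining smoothing. This proves the first bound. The second holds
because $g^*-\phi_s=(G*\phi_{h/2}-\gamma*\phi_{h/2})*\phi_{\sqrt3h/2}$, and the last kernel and
its derivative are Lipschitz.
\end{proof}

For independent standard normal variables $Z_j$, define
\begin{equation}\label{E:Q}
\mathbb G(z)=\sum_{j\ge2}\rho^jZ_je_j(z),\qquad
Q=\frac{\lambda s}{2}\int z\,\mathbb G(z)^2d\gamma(z)
=\lambda\sum_{j\ge2}\frac{\sqrt{j+1}}{(1+h^2)^{j}}\,Z_jZ_{j+1}.
\end{equation}
Here we used $ze_j=\sqrt{j+1}\,e_{j+1}+\sqrt j\,e_{j-1}$. The process $\mathbb G$ is continuous
in mean square, and $E\int|z|\mathbb G^2d\gamma<\infty$.

\begin{lemma}\label{L:quad}
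For each integer $N\ge1$ there are a finitely supported measure $\nu_N$ and a weakly open
neighbourhood $\U_N$ of $\gamma$ with the following properties. The quadratic form
$q_N(a)=\frac{\lambda s}2\int za(z)^2d\nu_N(z)$ satisfies $E|q_N(\mathbb G)-Q|\le1/N$, and
\[
|R-q_N(v_G-1)|\le d(G)^2/N
\]
whenever $G\in\U_N$ has mean zero and finite variance and $R\in\T(G)$.
\end{lemma}

\begin{proof}
Write $d=d(G)$, and let $o(1)$ refer to $G\to\gamma$ weakly. We do not assume that $d$ is small.
By Lemma~\ref{L:rate}, $R=o(1)$. Let $\tilde G$ be the shift of $G$ by $-R$, and
$\tilde v=v_{\tilde G}$. Then $d(\tilde G)^2=d^2+R^2$, so \eqref{E:mean} and Lemma~\ref{L:ent} give
\[
R=-s\int z\Psi(\tilde v)\,d\gamma,\qquad\int(1+z^2)\Psi(\tilde v)\,d\gamma\le C(d^2+R^2).
\]
As $R=o(1)$, this implies $|R|\le Cd^2$, and so $R^2=o(1)d^2$. The region $|z|>L$ therefore
contributes at most $Cd^2/L$ to $R$. Uniformly on $[-L,L]$ we have $\tilde v=1+o(1)$,
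$|\tilde v-v_G|\le C_L|R|=o(1)d$ and $|v_G-1|\le C_Ld$. Hence
$\Psi(\tilde v)=B(v_G-1)^2/2+o(1)d^2$ there. The function $z(v_G-1)^2$ has Lipschitz constant at
most $C_Ld^2$ on $[-L,L]$. Choose first $L$ large, then a fine discretization $\nu_N$ of $\gamma$
restricted to $[-L,L]$, and last $\U_N$ small.
\end{proof}

We next check that
\begin{equation}\label{E:pos}
0<t_c<\infty .
\end{equation}
For an attainable pair, apply \eqref{E:mean} and Lemma~\ref{L:ent}(b) to the shift by $-R$. This
gives $|R|\le C_1(D+R^2/2)$. By Pinsker's inequality and Lemma~\ref{L:rate}, there is $\delta>0$
such that $D\le\delta$ implies $|R|\le1/C_1$, and hence $|R|\le2C_1D$. Since
$\ell_t(r)\le\min(tr,t^2/2)$, \eqref{E:gap} gives $t_c\ge\min\{1/(2C_1),\sqrt{2\delta}\}$. On the
other hand, for small fixed $\epsilon$ the sets $\T((1-\epsilon)\gamma+\epsilon\gamma_y)$ stay
bounded as $y\to\infty$, while the mean does not. So some attainable pair has $R\neq0$, and
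$t_c<\infty$ by \eqref{E:test}.

Let $\bar G_n$ be the empirical distribution of the residuals $X_i-\bar X$, and put
$R_n=\hth-\bar X\in\T(\bar G_n)$. Both depend only on the residuals, so the pair is independent
of $\bar X$.

\begin{lemma}\label{L:Rn}
We have $nR_n\to Q$ in distribution. For every $\tau<t_c$ there are a weakly open neighbourhood
$\U$ of $\gamma$ and a constant $C$ such that, for all large $n$ and all $x\ge0$,
\[
P(n|R_n|>x,\ \bar G_n\in\U)\le Ce^{-\tau x}.
\]
\end{lemma}

\begin{proof}
\emph{The remainder.} We bound $Ed(G_n)^2$ as in Goldfeld et al.\ (2020). By Mehler's formula,
the expected $\chi^2$-divergence of $G_n*\phi_b$ from $\gamma*\phi_b$ is $1/(nb^2)$. Talagrand's
inequality then gives $Ed(G_n)^2\le C/n$. Further, $\sqrt n\,d(G_n)$ is a $1$-Lipschitz function
of the sample, and $d(\bar G_n)\le d(G_n)$. By Gaussian concentration,
\begin{equation}\label{E:conc}
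P\{nd(\bar G_n)^2>x\}\le Ce^{-x/4}.
\end{equation}

\emph{The limit law.} Fix $N$, and regard functions of $z$ as vectors indexed by the support of
$\nu_N$. Let $\xi(y)$ have the components $k(z,y)-1-\rho zy$, and let $\bar\xi$ be its sample
mean. Since $E\,\partial_yk(z,X_1)=\rho z$, a Taylor expansion gives
$v_{\bar G_n}-1=\bar\xi+o_p(n^{-1/2})$. Also $\sqrt n\,\bar\xi\to\mathbb G$ in distribution, so
$nq_N(v_{\bar G_n}-1)\to q_N(\mathbb G)$. As $P(\bar G_n\in\U_N)\to1$, Lemma~\ref{L:quad} and
\eqref{E:conc} give $nR_n\to Q$ on letting $N\to\infty$.

\emph{The size of $q_N$.} Let $a$ be bounded and orthogonal to $1$ and $y$ in $L^2(\gamma)$. For
$G=(1+\epsilon a)\gamma$ with $\epsilon\to0$ we have
\[
v_G-1=\epsilon\int\xi a\,d\gamma,\qquad D\sim\epsilon^2\|a\|^2/2,\qquad
d(G)^2\le W_2^2(G,\gamma)\le2D .
\]
Moreover $R\to0$, and $t_c|R|-R^2/2\le D$ by \eqref{E:gap}. Lemma~\ref{L:quad} now yields
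\[
\Big|q_N\Big(\int\xi a\,d\gamma\Big)\Big|\le\Big(\frac1{2t_c}+\frac1N\Big)\|a\|^2 .
\]
By density this holds for every $a\in L^2(\gamma)$ orthogonal to $1$ and $y$. Let the components
of $V(y)$ form an orthonormal basis for the span of the components of $\xi$, and let $\bar V$ be
its sample mean. The choice $a=\bar V^TV$ gives
$|q_N(\bar\xi)|\le\{1/(2t_c)+1/N\}|\bar V|^2$.

\emph{The tail bound.} By independence we may intersect the event of the lemma with
$\{|\bar X|\le n^{-1/2}\}$ at the cost of a constant factor. Then
$|v_{\bar G_n}-1-\bar\xi|\le C_Nn^{-1/2}$, because $k(z,\cdot)$ is Lipschitz. For
$\U\subset\U_N$ it follows that
\begin{equation}\label{E:split}
n|R_n|\le\Big(\frac1{2t_c}+\frac2N\Big)n|\bar V|^2+\frac{nd(\bar G_n)^2}{N}+C_N .
\end{equation}
Given $\delta>0$, we can also ensure $|\bar V|\le\delta$ for large $n$ by shrinking $\U$, since
$\bar V$ is a linear function of $\bar\xi$. The vector $V$ grows at most linearly, so
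$\log E\exp\{b^TV(X_1)\}\sim|b|^2/2$ as $b\to0$. Chernoff's bound along a fine finite net of unit
vectors shows that, for each $\eta>0$, there is $\delta>0$ with
\[
P(n|\bar V|^2>x,\ |\bar V|\le\delta)\le Ce^{-(1-\eta)x/2}\qquad\text{for all }n,x .
\]
Allot $(1-\eta)x-C_N$ to the first term of \eqref{E:split} and $\eta x$ to the second. The
resulting exponential rates are $(1-\eta)^2/(1/t_c+4/N)$ and $\eta N/4$. Both exceed $\tau$ if we
choose $\eta$ small and then $N$ large.
\end{proof}

We can now prove the main theorem. The division into a Gaussian local part and a negligible
remainder follows the pattern of Laplace approximations such as that of Bolthausen (1986).

\begin{theorem}\label{T:main}
Let $\alpha=0$, $-1<\lambda<0$, and let $h>0$ be fixed. Then $0<t_c<\infty$. If $t_n\ge0$ and
$t_n\to t<t_c$, then
\[
\frac{P_\theta(\hth-\theta>t_n)}{P_\theta(\bar X-\theta>t_n)}\longrightarrow Ee^{tQ}<\infty ,
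\]
with $Q$ as in \eqref{E:Q}. For fixed $t_n=t>t_c$ the ratio grows exponentially in $n$.
\end{theorem}

\begin{proof}
The first and last assertions follow from \eqref{E:pos} and Lemma~\ref{L:rate}. Take
$\theta=0$, fix $\tau\in(t,t_c)$, and let $\U$ be as in Lemma~\ref{L:Rn}. By independence,
\[
\frac{P(\hth>t_n,\ \bar G_n\in\U)}{\bar\Phi(\sqrt n\,t_n)}=E\big[e^{L_n}1\{\bar G_n\in\U\}\big],
\qquad L_n=\int_{\sqrt n(t_n-R_n)}^{\sqrt n\,t_n}\frac{\phi(u)}{\bar\Phi(u)}\,du .
\]
The integrand is increasing and lies between $u_+$ and $u_++1$. Hence
$L_n=nt_nR_n+o_p(1)\to tQ$ in distribution, and $L_n\le(t_n+n^{-1/2})n|R_n|$. Lemma~\ref{L:Rn}
gives uniform integrability, so the expectation tends to $Ee^{tQ}<\infty$.

It remains to show that $P(\hth>t_n,\ \bar G_n\notin\U)$ has an exponential rate larger than
$t^2/2$. The set $\mathcal K=\{G:\int y^2dG\le C_2\}$ is weakly compact, and centring,
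$G\mapsto\bar G$, is continuous on it. For large $C_2$, the chi-square tail bound gives
$P(G_n\notin\mathcal K)\le e^{-n(t^2/2+1)}$. The compact sets
\[
\mathcal K_\eta=\{G\in\mathcal K:\max\T(G)\ge t-\eta,\ \bar G\notin\U\}
\]
decrease to $\mathcal K_0$ as $\eta\downarrow0$. Let $G\in\mathcal K_0$ have finite divergence
from $\gamma$, and put $D=\KL(\bar G,\gamma)>0$ and $R=\max\T(\bar G)$. Then
$\KL(G,\gamma)\ge D+(t-R)_+^2/2$. This exceeds $t^2/2$ when $R\le0$. It also does so when $R>0$,
because then $D\ge\ell_{t_c}(R)>\ell_t(R)$. By compactness and lower semicontinuity, the infimum
of $\KL(\cdot,\gamma)$ over $\mathcal K_\eta$ exceeds $t^2/2$ for some $\eta>0$. Sanov's theorem
completes the proof.
\end{proof}

\begin{remark}
The case $t=0$ says that the normal approximation to $P\{\sqrt n(\hth-\theta)>x\}$ has vanishing
relative error throughout $0\le x=o(\sqrt n)$. This zone cannot be enlarged, since $Q$ is
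symmetric and nondegenerate, so that $Ee^{tQ}>1$ for $t>0$. For fixed $t\in(0,t_c)$, a bounded
number of extra observations lets the MSDE$^*$ match the error probability of the sample mean.
\end{remark}

Ghosh and Basu (2014) estimate the mean and the scale together in their examples. Bahadur's
bound is attained in that setting as well.

\begin{theorem}\label{T:scale}
Let $\alpha=0$, $-1<\lambda<0$, and let $h>0$ be fixed. Let $\hth$ be an MSDE$^*$ for the model
$F_\theta=N(\mu,\sigma^2)$, $\theta=(\mu,\sigma)\in\mathbb R\times[0,\infty)$. For each $\theta_0$
with $\sigma_0>0$, and all sufficiently small fixed $t>0$,
\[
\limsup_{n\to\infty}n^{-1}\log P_{\theta_0}(|\hth-\theta_0|\ge t)
\le-\inf_{|\theta-\theta_0|\ge t}\KL(F_\theta,F_{\theta_0}).
\]
\end{theorem}

\begin{proof}
The function $M_G$ again vanishes at infinity. By H\"older's inequality,
$|M_{G_1}-M_{G_2}|\le\|g_1^*-g_2^*\|_1^A$. So the first assertion of Lemma~\ref{L:rate} still holds.
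Suppose that $\KL(G,F_{\theta_0})\le r_0$ with $r_0$ small. Then every $\theta\in\T(G)$ is close
to $\theta_0$. Standardize $G$ by $\theta$, which replaces $h$ by $h/\sigma$. The estimating
equations become $\int pv^Ad\gamma=0$ for $p=z$ and $p=z^2-1$. By Lemma~\ref{L:ent}(b),
\[
\Big|\int pv\,d\gamma\Big|=\Big|\int p\,\Psi(v)\,d\gamma\Big|\le C\,\KL(G,F_\theta),
\]
uniformly for $\theta$ near $\theta_0$. Thus the first two moments of $G$ and $F_\theta$ differ
by at most $C\,\KL(G,F_\theta)$. The function $\log(dF_\theta/dF_{\theta_0})$ is a quadratic
polynomial with coefficients $O(|\theta-\theta_0|)$. Therefore
\begin{align*}
\KL(G,F_{\theta_0})-\KL(F_\theta,F_{\theta_0})
&=\KL(G,F_\theta)+\int\log\frac{dF_\theta}{dF_{\theta_0}}\,d(G-F_\theta)\\
&\ge(1-C|\theta-\theta_0|)\,\KL(G,F_\theta)\ \ge\ 0
\end{align*}
if $r_0$ is small enough. For small $t$ the infimum in the theorem is below $r_0$. Apply Sanov's
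theorem to the closed set of those $G$ for which $\T(G)$ meets $\{|\theta-\theta_0|\ge t\}$.
\end{proof}

\section{Role of $\lambda$ and $h$: The Size of the Critical Radius}\label{S:radius}

We return to known variance. The next lemma is used both here and in Section~\ref{S:bias}.

\begin{lemma}\label{L:cont}
Let $G=(1-\epsilon)\gamma+\epsilon H$, $s\vartheta\in\T(G)$ and
$\Delta=(1-\epsilon+\epsilon v_H)^A-(1-\epsilon)^A$. Then
\begin{gather}
0\le\Delta\le\min\{(\epsilon v_H)^A,\ A(1-\epsilon)^{-B}\epsilon v_H\},\label{E:c1}\\
1-e^{-AB\vartheta^2/2}\le\{\epsilon/(1-\epsilon)\}^A,\label{E:c2}\\
A(1-\epsilon)^Ae^{-AB\vartheta^2/2}|\vartheta|\le\int\Delta(z)\,|z-\vartheta|\,e^{|\vartheta z|}\,d\gamma(z).
\label{E:c3}
\end{gather}
The same holds without smoothing, with $s=1$ and $v_H=dH/d\gamma$.
\end{lemma}

\begin{proof}
Concavity of $v^A$ gives \eqref{E:c1}. By \eqref{E:M},
\[
M_G(s\vartheta)=(1-\epsilon)^Ae^{-AB\vartheta^2/2}+\int\Delta\, e^{B\vartheta z-B\vartheta^2/2}d\gamma .
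\]
The integral lies in $[0,\epsilon^A]$ by H\"older's inequality. Comparison with $\vartheta=0$
gives \eqref{E:c2}, and the vanishing of the derivative gives \eqref{E:c3}.
\end{proof}

Define
\[
\omega(h)=\begin{cases}\sqrt2\,h/s,&h\le1,\\ s/\sqrt2,&h\ge1,\end{cases}\qquad
c_0=\max_{w>0}\frac{(1-e^{-w})^2}{w}=0.407\ldots,\qquad
\kappa=\max\{4B^2,\ c_0B+2B^2\}.
\]
The maximum defining $c_0$ is attained at $w_0=1.256\ldots$. We have
$h/\sqrt2\le\omega(h)\le\sqrt2\,h$, and $\kappa\le2B$ for $B\le1/2$.

\begin{theorem}\label{T:radius}
Let $\alpha=0$. There is an absolute constant $C_0$ such that, for all $-1/2\le\lambda<0$ and $h>0$,
\[
\frac{\omega(h)}{\sqrt\kappa}\le t_c\le\frac{C_0\,\omega(h)}{\sqrt{|\lambda|}} .
\]
Moreover $t_c\sim\omega(h)/\sqrt{c_0|\lambda|}$ as $\lambda\uparrow0$, uniformly in $h>0$.
\end{theorem}

\begin{proof}
\emph{Two inequalities.} First, for $0<B\le1/2$ and $v>0$,
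\begin{equation}\label{E:elem}
v(1-v^{-B})^2\le\kappa\,(v\log v-v+1).
\end{equation}
For $v\le1$, use $v^{-B}-1\le2B(v^{-1/2}-1)$ and $(1-\sqrt v)^2\le v\log v-v+1$. For $v=e^a>1$,
use $a-1+e^{-a}\ge a^2/(2+a)$ and $(1-e^{-Ba})^2(2/a^2+1/a)\le2B^2+c_0B$.

Second, Lemma~\ref{L:ent}(a) gives $\Fi\En\le2h^{-2}\En(K-\En)$ with $0\le\En\le\rho^2K$.
Maximizing over $\En$, separately for $h\le1$ and $h\ge1$, we get
\begin{equation}\label{E:prod}
s^2\,\Fi(G)\,\En(G)\le\KL(G,\gamma)^2/\omega(h)^2 .
\end{equation}

\emph{The lower bound.} Put $t_0=\omega(h)/\sqrt\kappa$. Let $G$ have mean zero and give the
attainable pair $(D,R)$, with $R>0$. By \eqref{E:gap} we must show $D\ge\ell_{t_0}(R)$. Let
$\tilde G$ be the shift of $G$ by $-R$, and put $v=v_{\tilde G}$ and $u=v'/v$. Under $v\gamma$ the
function $u$ has mean $-\rho R$, variance $\Fi(G)$ and second moment $\Fi(\tilde G)$. Integration by
parts turns the estimating equation into $\int uv^Ad\gamma=0$. By the Cauchy--Schwarz inequality,
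\eqref{E:elem} and \eqref{E:prod},
\[
R=s\Big|\int u(1-v^{-B})v\,d\gamma\Big|\le s\sqrt{\kappa\,\Fi(\tilde G)\En(\tilde G)}
\le\frac{D+R^2/2}{t_0}.
\]
This is the required inequality when $R\le t_0$.

For $R>t_0$ we need $D\ge t_0^2/2$, so suppose that $D<t_0^2/2$. Since $R$ is a global maximizer,
Jensen's inequality gives
\[
M:=\int v^Ad\gamma\ge\int v_G^Ad\gamma\ge e^{-B\En(G)} .
\]
Under $v\gamma$, the function $v^{-B}/M$ has mean one and covariance $\rho R$ with $u$. By Jensen's
inequality again, $\int v^{1-2B}d\gamma\le M^{(1-2B)/A}$, so its variance is at most $M^{-1/A}-1$.
Consequently
\[
\rho^2R^2\le\Fi(G)(e^b-1),\qquad b=B\En(G)/A .
\]
Now $\rho^2\omega(h)^2\le1/2$, so $\En(G)\le\rho^2D\le1/(4\kappa)$. Also
$(c_0+2B)(1-B)\ge c_0$, so $B/A\le\kappa/c_0$. Hence $b\le1/(4c_0)<\log2$, and
$e^b-1\le b/\log2\le4c_0b\le4\kappa\En(G)$. By \eqref{E:prod},
$R^2\le4D^2/t_0^2<t_0^2$, a contradiction. Thus $t_c\ge t_0$.

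\emph{The upper bound.} We place a small cluster of outliers at a point where
$\log v_G\approx a$. Fix $\eta\in(0,1)$. Below, $o(1)$ refers to $a\to\infty$ and is uniform in
$h>0$ and $1/a\le B\le1/2$. Put
\[
z_0=\frac{(1+\eta)\sqrt{2a}}{\min(h,1)},\qquad y=sz_0,\qquad\epsilon=\frac hs\,e^{a-z_0^2/2}.
\]
Let $H$ be uniform on $[y,y+1/y]$ and $G=(1-\epsilon)\gamma+\epsilon H$. We have $hz_0\ge\sqrt{2a}$,
$1/B\le z_0^2$, and $a-z_0^2/2\le-c_\eta z_0^2$ for some $c_\eta>0$. In particular
$\epsilon y=o(1)\,h$.

Off the support of $H$ we have $dG/d\gamma<1$. The support has $G$-measure $(1+o(1))\epsilon$, and
on it $dG/d\gamma\le1+O(1)\,hz_0\exp(a+h^2z_0^2/2)$. So the centred version of $G$ has
\begin{equation}\label{E:D}
D\le\KL(G,\gamma)\le(1+o(1))\,\epsilon\,(a+h^2z_0^2/2)\le(1+\eta+o(1))\,\epsilon y\,\omega(h)\sqrt a .
\end{equation}

Let $s\vartheta\in\T(G)$. By \eqref{E:c2}, $\vartheta^2=O(z_0^2\sqrt\epsilon)$, so
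$z_0\vartheta=o(1)$. Let $Z'=\rho(Y+hZ)$ with independent $Y\sim H$ and $Z\sim\gamma$. Then
$|Z'-z_0|\le1+|Z|$. Since $1/(hy)\le1$ and $\rho hz_0\le2\sqrt{2a}$, the definition of $v_H$ gives
\[
\log\{\epsilon v_H(Z')\}\ge a+\frac{Z'^2-z_0^2}2-\frac{(1+|Z|)^2}2
\ge a-2\sqrt{2a}\,|Z|-\frac{(1+|Z|)^2}2 .
\]
Thus $\{\epsilon v_H(Z')\}^{-B}\le e^{-Ba}+o(1)$ for each value of $Z$. By \eqref{E:c1},
\eqref{E:c3} and dominated convergence,
\[
A|\vartheta|\le(1+o(1))\,\epsilon\,E\Big[\min\{(\epsilon v_H(Z'))^{-B},2\}\,
|Z'-\vartheta|\,e^{|\vartheta Z'|}\Big]\le\epsilon z_0\,\{e^{-Ba}+o(1)\}.
\]
As $m(G)\ge\epsilon y$, the number $R=s\vartheta-m(G)$ satisfies
$|R|\ge\epsilon y\{1-e^{-Ba}/A-o(1)\}$, where $e^{-Ba}/A\le2/e<1$. Take this lower bound as $r$ in
\eqref{E:test}. With \eqref{E:D} we obtain
\[
t_c\le(1+\eta+o(1))\,\frac{\omega(h)\sqrt a}{1-e^{-Ba}/A}.
\]
The choice $\eta=1/2$ and $a=w/B$, with $w$ a large absolute constant, gives the stated upper bound.
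For the last assertion take $a=w_0/B$, let $B\to0$ and then $\eta\to0$, and note that
$\kappa\sim c_0B$.
\end{proof}

\section{A Lower Bound for the Bias of Exactly Efficient Estimators}\label{S:bias}

We now ask whether another estimator could be exactly efficient and less sensitive to
contamination. For an arbitrary sequence of estimators $T_n$, define the maximum asymptotic bias by
\[
b(\epsilon)=\inf\{b:\ P_G(|T_n|>b)\to0\text{ for every }G=(1-\epsilon)\gamma+\epsilon H\}.
\]
The median has $b(\epsilon)=O(\epsilon)$, and the mean has $b(\epsilon)=\infty$. Part (a) below
uses the change of measure behind Bahadur's bound. It requires no equivariance or smoothness.

\begin{theorem}\label{T:bias}
(a) If $T_n$ is exactly efficient at some $t>0$, then
\[
\liminf_{\epsilon\to0}\frac{b(\epsilon)}{\epsilon\sqrt{2\log(1/\epsilon)}}\ge1 .
\]
(b) For the MSDE$^*$ with $\alpha=0$, $-1<\lambda<0$ and fixed $h>0$, the upper limit of the same
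ratio is at most $\sqrt{1+h^2}$. Hence the constant in (a) cannot be increased.
\end{theorem}

\begin{proof}
(a) Suppose that $\KL(G,\gamma_\theta)<c<t^2/2$. Then
\[
P_G(|T_n-\theta|>t)\le P_G\Big(\sum_i\log\frac{dG}{d\gamma_\theta}(X_i)>nc\Big)
+e^{nc}P_\theta(|T_n-\theta|>t)\to0 .
\]
Define $y_\epsilon$ by $\bar\Phi(y_\epsilon)=\epsilon$, and let
$dG^\epsilon=(1-\epsilon+1_{y>y_\epsilon})\,d\gamma$. This is an $\epsilon$-contamination of
$\gamma$ with mean $m_\epsilon=\phi(y_\epsilon)\sim\epsilon\sqrt{2\log(1/\epsilon)}$. Its
$\chi^2$-divergence from $\gamma$ is $\epsilon(1-\epsilon)$, so
$\KL(G^\epsilon,\gamma_\theta)\le\epsilon+(\theta-m_\epsilon)^2/2$. For $3\epsilon<t^2$, the choice
$\theta=m_\epsilon+\sqrt{t^2-3\epsilon}$ gives
\begin{equation}\label{E:force}
P_{G^\epsilon}(T_n\ge m_\epsilon-3\epsilon/t)\to1 .
\end{equation}
This proves (a).

(b) By Lemma~\ref{L:rate}, the distance from $\hth$ to $\T(G)$ tends to zero almost surely under
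$G$. Let $s\vartheta\in\T(G)$. By \eqref{E:c2}, $\vartheta=O(\epsilon^{A/2})$ uniformly in $H$.
Split the integral in \eqref{E:c3} at $|z|=L=\sqrt{2(1+\eta)\log(1/\epsilon)}$, where $\eta>0$. By
\eqref{E:c1}, the inner part is at most $(1+o(1))A\epsilon L$. By \eqref{E:c1} and H\"older's
inequality, the outer part is at most
\[
\epsilon^A\Big(\int_{|z|>L}\{(1+|z|)e^{|z|}\}^{1/B}d\gamma\Big)^B=\epsilon^{1+B\eta+o(1)} .
\]
So $b(\epsilon)\le(1+o(1))s\epsilon L$, and we let $\eta\to0$. The final assertion follows because
$t_c>0$ for every $h>0$.
\end{proof}

\begin{corollary}\label{C:vanish}
Let $\alpha=0$ and $-1<\lambda<0$, and use deterministic bandwidths with $h_n\to0$ and
$nh_n\to\infty$. Then the MSDE$^*$ is exactly efficient at no $t>0$. The same is true of Beran's
version, in which only the data are smoothed.
\end{corollary}

\begin{proof}
Under $G^\epsilon$ the kernel estimate converges in $L^1$, in probability, to the density of
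$G^\epsilon$ (Devroye, 1983). By H\"older's inequality, either criterion converges uniformly in
$\theta$ to the unsmoothed one. So the estimator approaches the set of maximizers of that limit.
Apply Lemma~\ref{L:cont} without smoothing, where $\Delta=(2^A-1+o(1))1_{z>y_\epsilon}$ as
$\epsilon\to0$. It shows that each maximizer is at most $\{(2^A-1)/A+o(1)\}m_\epsilon$. Since
$(2^A-1)/A<1$ and $m_\epsilon/\epsilon\to\infty$, \eqref{E:force} fails for small $\epsilon$.
\end{proof}

\section{Polynomial Tails and the Mean Squared Error: The Case $B<0$}\label{S:poly}

Ghosh and Basu (2014) observed that the estimators with positive $\lambda$ and small $\alpha$ react
badly to outliers. The next theorem shows that, when $B<0$, the extremes of an uncontaminated normal
sample already do damage. Let $\zeta_{\alpha,h}=\int IF^2d\gamma$ be the asymptotic variance in
their Remark 2, which is free of $\lambda$.

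\begin{theorem}\label{T:poly}
Let $\alpha\ge0$ and $B<0$, let $h>0$ be fixed, and put $\beta=(1+\alpha)(1+h^2)/|B|$. Under
$N(\theta,1)$:
\begin{enumerate}
\item[(a)] $P(|\hth-\theta|>t)=n^{-\beta+o(1)}$ for every fixed $t>0$;
\item[(b)] $\sqrt n(\hth-\theta)\to N(0,\zeta_{\alpha,h})$ in distribution;
\item[(c)] $nE(\hth-\theta)^2\to\zeta_{\alpha,h}$ if $\beta>1$, whereas
$E(\hth-\theta)^2=n^{-\beta+o(1)}$ if $\beta\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the true mean to be $0$. Here $A=1+\alpha+|B|>1$. Completing the square gives
\begin{equation}\label{E:gauss}
\phi_h(x-y)^A\phi_s(x)^B=C\exp\Big\{\frac{Ay^2}{2(1+\beta)}\Big\}\phi_b(x-c_1y)
\end{equation}
for constants $b>0$ and $c_1>1$. The estimator is the unique zero of the strictly decreasing
function $F(\cdot,g_n^*)$, where $g_n^*=G_n*\phi_h$ and
\[
F(\theta,g)=\int(x-\theta)|g(x)|^Af_\theta^*(x)^B\,dx .
\]
Comparing the integrand at $\theta+u$ and $\theta-u$ shows that $\min X_i\le\hth\le\max X_i$.

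Let $\|\cdot\|$ be the norm of $\mathbb B=L^A(e^{(1+|B|)|x|}\phi_s^B\,dx)$, and put
$S_n=g_n^*-\phi_s$. By \eqref{E:gauss}, the summands $\xi_i=\phi_h(\cdot-X_i)$ satisfy
$E\|\xi_i\|^p<\infty$ for $p<1+\beta$. The map $F$ is continuously differentiable on
$(-1,1)\times\mathbb B$, with $F(0,\phi_s)=0$ and
$\partial_\theta F(0,\phi_s)=-\frac{A}{1+\alpha}\int\phi_s^{1+\alpha}$. By the implicit function
theorem there is $\delta_0>0$ such that
\begin{equation}\label{E:ift}
|\hth|\le C\|S_n\|\qquad\text{when }\|S_n\|\le\delta_0 .
\end{equation}

(a) For real i.i.d.\ variables with a finite $p$th moment, $p>1$, the sample mean deviates from the
mean by a fixed amount with probability $O(n^{1-p})$ (Baum and Katz, 1965). Approximate $\xi_i$ in
mean by a finitely valued function $\xi_i'$ of $X_i$, and apply this to $\|\xi_i-\xi_i'\|$ and to
the indicators of the values of $\xi_i'$. We get $P(\|S_n\|>\delta)\le n^{-\beta+o(1)}$ for every
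$\delta>0$. With \eqref{E:ift}, this is the upper bound.

For the lower bound fix $\eta>0$ and consider the events
\[
\Omega_i=\Big\{X_i\ge\sqrt{2(1+\beta)(1+\eta)\log n},\quad\sum_{j\ne i}e^{X_j^2/2}\le n\log n\Big\}.
\]
They are disjoint for large $n$. The second condition has probability tending to one, as truncation
at $|X_j|\le\sqrt{2\log n}$ and Markov's inequality show. So their union has probability
$n^{1-(1+\beta)(1+\eta)+o(1)}$. For all $x,y$ we have
$\phi_h(x-y)\le(s/h)e^{y^2/2}\phi_s(x)$, and $\phi_h(x-X_i)\le\phi_h(x-t)$ for $x\le t\le X_i$. On
$\Omega_i$, therefore, $g_n^*\le C(\log n)\phi_s$ on $(-\infty,t]$, and this half-line contributes
$O((\log n)^A)$ to $F(t,g_n^*)$. By \eqref{E:gauss}, the other half-line contributes at least
\[
C^{-1}n^{-A}\exp\{A(X_i-t)^2/(2+2\beta)\}\ge n^{A\eta+o(1)} .
\]
Hence $\hth>t$ on $\Omega_i$ for large $n$. Letting $\eta\to0$ proves (a).

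For the other parts we need the moment bounds
\begin{equation}\label{E:mom}
E\|S_n\|^p=\begin{cases}O(n^{1-p}),&\beta\le1,\quad1<p<1+\beta,\\
O(n^{-p/2}),&\beta>1,\quad2<p<1+\beta .\end{cases}
\end{equation}
When $A\ge2$, the space $\mathbb B$ has type $p$ for $1\le p\le2$. This means that
$E\|\sum Y_i\|^p\le C\sum E\|Y_i\|^p$ for independent centred $Y_i$ (Ledoux and Talagrand, 1991,
Chapter 9). Since $\beta\le1$ forces $A>2$, the first line follows. For $\beta>1$ we have
$E\|S_n\|=O(n^{-1/2})$. If $A\ge2$ this follows from the same inequality. If $A<2$ it follows from
\begin{equation}\label{E:var}
ES_n(x)^2\le Cn^{-1}e^{-x^2/(2+h^2)}
\end{equation}
and Jensen's inequality, because $A/(2+h^2)>|B|/s^2$ is equivalent to $\beta>1$. The second line of
\eqref{E:mom} then follows from the inequality of de Acosta (1981), by which
$E\big|\|S_n\|-E\|S_n\|\big|^p\le C_pn^{-p/2}E\|\xi_1\|^p$ for $p\ge2$.

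(b) For $u\ge-1$ we have $|(1+u)^A-1-Au|\le C(u^2+1_{A>2}|u|^A)$. Therefore
\[
\Big|F(0,g_n^*)-A\int x\phi_s^\alpha S_n\Big|\le C\int|x|\phi_s^{\alpha-1}S_n^2+C1_{A>2}\|S_n\|^A .
\]
The first term is $O_p(1/n)$ by \eqref{E:var}. The second is $o_p(n^{-1/2})$ by \eqref{E:mom}; for
$\beta\le1$ use $A\beta/(1+\beta)\ge A\beta/2>1/2$. The mean value theorem in $\theta$ now gives
\[
\hth=\frac{(1+\alpha)\int x\phi_s^\alpha S_n}{\int\phi_s^{1+\alpha}}+o_p(n^{-1/2})
=\frac1n\sum_iIF(X_i)+o_p(n^{-1/2}).
\]

(c) Since $|\hth|\le\max|X_i|$, truncation at $\log n$ gives
\[
E[\hth^2\,1\{\|S_n\|>\delta_0\}]\le(\log n)^2P(\|S_n\|>\delta_0)+O(n^{-2})
\le n^{-\beta+o(1)}+O(n^{-2}).
\]
On the complementary event we use \eqref{E:ift} and \eqref{E:mom}. If $\beta>1$, they make
$n\hth^2$ uniformly integrable there, and (b) gives the result. If $\beta\le1$, they bound the
contribution by $CE\|S_n\|^p=O(n^{1-p})$ for every $p\in(1,1+\beta)$. The matching lower bound comes
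from (a).
\end{proof}

\section{Concluding Remarks}\label{S:end}

For a normal mean and a Gaussian kernel, the estimators with $\alpha=0$ and $\lambda>-1$ share one
limit law, but their tails differ greatly. For $-1<\lambda<0$ they match the sample mean up to the
radius $t_c$ and no further. For $\lambda>0$ they have polynomial tails, and for $\lambda>1+h^2$
their efficiency in terms of mean squared error tends to zero.

The results also give the bandwidth a definite role. Increasing $h$ raises the order of the critical
radius in proportion, while the bias constant stays below $\sqrt{1+h^2}$. As an illustration, take
$\sigma$ as known and freeze $h$ at $1.06\cdot50^{-1/5}\sigma\approx0.485\sigma$, the reference value
behind the simulations of Ghosh and Basu (2014). At $\alpha=0$, Theorem~\ref{T:radius} gives
$t_c\ge0.61\sigma$ for $\lambda=-0.5$ and $t_c\ge1.02\sigma$ for $\lambda=-0.3$. As
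$\epsilon\to0$, the bias is within $12\%$ of the lower bound for all exactly efficient estimators.
At the same bandwidth, $\lambda=1.5$ and $\lambda=2$ give $\beta<1$. These statements are asymptotic
and do not describe a particular sample size.

We have not treated $A\le0$, or $B=0$ with $\alpha>0$. We have also not found the exact value of
$t_c$ for a fixed $\lambda$, or the limit of the ratio in Theorem~\ref{T:main} at $t=t_c$. Our proofs
use the Gaussian structure throughout, and it remains open whether the other transparent kernels of
Basu and Lindsay (1994) also lead to exact efficiency.

\end{document}
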